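\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\newtheorem*{theoremA}{Theorem}
\newcommand{\Z}{\mathbb{Z}}

\title{Recovery of a sparse integer vector one digit at a time.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We give a short proof of Ryutin's theorem \cite{R} on the recovery of a sparse integer vector measured by the matrix of \cite{KS}. The algorithm is a single recursion based on one partial fraction identity. It uses neither linear systems nor character sums, and it gives a smaller bound for the number of field operations.
\end{abstract}

Integer sparse recovery asks for an integer vector with few nonzero coordinates, given its image under an integer matrix with few rows and small entries. The problem was posed in \cite{FKS} and developed in \cite{K}, \cite{KS}. Konyagin and Sudakov \cite{KS} constructed an explicit matrix for it, and Ryutin \cite{R} found a fast recovery algorithm for their matrix.

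Let $p$ be a prime, $2\le m\le p$, $F=\mathbb{F}_p$ and $K=p^{1-1/m}$. The matrix $\Phi$ in question has integer entries
$$
\phi_{lj}\equiv k_jj^l \pmod p,\qquad |\phi_{lj}|\le K\qquad (0\le l<m,\ 1\le j\le p),
$$
where no $k_j$ is divisible by $p$. The indices $j$ are also regarded as elements of $F$, with $0^0=1$. The input is $y=\Phi x$, where $x\in\Z^p$ has support $I$ with $|I|\le m/2$. We write $\|\cdot\|$ for the maximum norm and put
$$
M=\max\{1,\|x\|\},\qquad L=1+\log_pM.
$$
The algorithm has access to $\Phi$ (and so to $k_j\equiv\phi_{0j}$), but does not know $|I|$ or $M$. Sparse vectors are stored as lists of their nonzero coordinates. As in \cite{R}, we count arithmetical operations on the data; in $\Z$ these include division with remainder.

Two textbook algorithms will be used without proof.

(A) The Berlekamp--Massey algorithm (\cite{LN}, chapter 8) finds the minimal polynomial of a linear recurrent sequence $u_0,u_1,\dots\in F$ of order at most $m/2$ from its first $m$ terms in $O(m^2)$ operations. We use it in the following form: \emph{if $\sum_{l\ge0}u_lt^{-l-1}=P/Q$ in lowest terms, $Q$ is monic and $\deg Q\le m/2$, then $P$ and $Q$ can be computed from $u_0,\dots,u_{m-1}$ in $O(m^2)$ operations.} Indeed, $Q$ is the minimal polynomial, and $P$ is the polynomial part of $Q\sum_{l<m}u_lt^{-l-1}$.

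(B) Fast polynomial arithmetic (\cite{GG}, \S\S 8.3, 10.1): \emph{$O(n\log^3n)$ operations in $F$ suffice to multiply out nonconstant polynomials of total degree at most $n$, and to evaluate a polynomial of degree at most $n$ at $n$ points.}

From (B) it follows that \emph{all roots in $F$ of a polynomial $g\in F[t]$ of degree $d$, $1\le d\le p$, can be found in}
\begin{equation}
\label{roots}
O(d^2+d\sqrt p\,\log^3p)
\end{equation}
\emph{operations}. This is the block search of Pollard and Strassen \cite{P}, \cite{S}. The argument below appears, with a sharper bound, in \cite[Lemma 3.1]{N}; see also \cite{GHL}. Put $h=\lceil\sqrt p/d\rceil$, form $G(t)=g(t+1)\cdots g(t+h)$ and evaluate it at all multiples $a$ of $h$ in $[0,p)$. The degree of $G$ and the number of points are both $O(d\sqrt p)$, so (B) does this within \eqref{roots}. The blocks $\{a+1,\dots,a+h\}$ cover each element of $F$ once or twice, and $G(a)=0$ exactly when the block contains a root. There are at most $2d$ such blocks, and we try all their elements. By Horner's rule these trials and the $h$ shifts of $g$ cost $O(d^2h)$, which is also within \eqref{roots}.

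\begin{theoremA}
The vector $x$ can be computed from $y=\Phi x$ deterministically, with $O(m^2L+m\sqrt p\,\log^3p)$ operations in $\mathbb{F}_p$ and $O(m^2L)$ operations in $\Z$. Every integer that occurs has absolute value at most $\max\{Mp,\ \|y\|+mp^{1-1/m}\}$.
\end{theoremA}

This contains the theorem of \cite{R}. There the number of field operations is $O(m^\omega\log_pM+m^{2+o(1)}p^{1/2+o(1)})$, where $\omega\ge2$ is an exponent for solving linear systems, and the two assertions about integers are the same. (The count in $\Z$ is written there as $O(m^2\log_pM)$; the logarithm has to be read as $L$, since it vanishes for $M=1$.)

The plan is to find the last base $p$ digit of $x$, remove it and repeat. From \cite{R} we keep the balanced digits, the use of a linear recurrence and the idea of remembering the indices already found. The algorithm of \cite{R} tracks $p$--adic valuations through two nested loops: it solves linear systems on a part of the support until one of them is inconsistent, and then enlarges that part. We treat all digits alike, as is done in decoding over $\Z/p^k\Z$ \cite{GV}, \cite{By}. Step 1 below is the classical decoding of Reed--Solomon codes, and \eqref{digit} is Forney's formula \cite{Fo}.

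\medskip
1. {\bf The last digit.} If $p=2$, then $|I|\le1$ and the two columns of $\Phi$ are $(\pm1,\pm1)$ and $(\pm1,0)$, so $x$ is read off from $y$. Let $p\ge3$.

Define $\xi\in\Z^p$ by $\xi\equiv x\pmod p$ and $\|\xi\|<p/2$, and let $S\subseteq I$ be its support. Since $\Phi\xi\equiv y\pmod p$, expansion in geometric series gives, over $F$,
$$
\sum_{j\in S}\frac{k_j\xi_j}{t-j}=\frac{y_0}{t}+\frac{y_1}{t^2}+\dots+\frac{y_{m-1}}{t^m}+\cdots.
$$
The numerators on the left are nonzero, so in lowest terms this sum is $P/Q$ with $Q=\prod_{j\in S}(t-j)$; for empty $S$ it is $0/1$. Thus (A) computes $P$ and $Q$ from $y$. The roots of $Q$ form the set $S$, and the residues of $P/Q$ determine $\xi$:
\begin{equation}
\label{digit}
\xi_j\equiv\frac{P(j)}{k_jQ'(j)}\pmod p,\qquad j\in S.
\end{equation}

2. {\bf The recursion.} The integer vector $x'=(x-\xi)/p$ is again supported in $I$, and $\Phi x'=(y-\Phi\xi)/p$. This gives the following algorithm. All its calls share one list $J\subseteq I$ of known indices, which is empty at the start.

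\begin{quote}
${\rm Recover}(y)$. If $y=0$, return $0$. Otherwise:

(a) compute $P$ and $Q$;

(b) remove from $Q$ those factors $t-j$, $j\in J$, that divide it; if the quotient $g$ is not constant, find its roots and add them to $J$;

(c) all roots of $Q$ being now known, compute $\xi$ by \eqref{digit};

(d) compute $y'=(y-\Phi\xi)/p$ and return $\xi+p\cdot{\rm Recover}(y')$.
\end{quote}

As $|\xi_j|\le|x_j|$ and $p\ge3$, we have
\begin{equation}
\label{shrink}
\|x'\|\le\frac2p\,\|x\|\le p^{-1/3}\|x\|.
\end{equation}
So the unknown vector becomes zero after at most $3L$ digits have been removed, and the recursion stops. It does not stop too early: if $y=0$, then step 1 gives $\xi=0$ and hence $y'=0$, so every digit vanishes and $x=0$. Since $x=\xi+px'$, the output is $x$ by induction.

\medskip
3. {\bf The cost.} An index is a root of $g$ in at most one call, because afterwards it belongs to $J$. Hence the degrees of all the polynomials $g$ add up to at most $m/2$, and by \eqref{roots} all their roots are found in $O(m^2+m\sqrt p\,\log^3p)$ operations. The rest of a call consists of one use of (A), $O(m)$ evaluations and divisions by linear factors, and the subtraction of at most $m/2$ terms $\phi_{lj}\xi_j$ from each $y_l$. Together with the return, this takes $O(m^2)$ operations in $F$ and in $\Z$. There are $O(L)$ calls, so both counts follow.

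It remains to bound the integers. By \eqref{shrink}, the numbers $\phi_{lj}\xi_j$, $px'_j$ and $\xi_j+px'_j$ are at most $Mp$ in absolute value in every call, and so are the residues modulo $p$. Let $B=\|y\|+mK$ for the original input $y\ne0$; then $B\ge3$. If the input of a call has norm at most $B$, then each partial sum $\sigma$ of $y_l-\sum_{j\in S}\phi_{lj}\xi_j$ satisfies
$$
\frac{|\sigma|}p\le\frac Bp+\frac{mK}4\le\frac B3+\frac B4\le B-1.
$$
In particular $\|y'\|\le B$, so this estimate holds in all calls. We store $\sigma$ as its quotient and remainder on division by $p$, and subtract each term, split in the same way, with the usual borrow. This costs $O(1)$ operations per term. The quotient never exceeds $B$ in absolute value, and its final value is $y'_l$. The theorem is proved.

\medskip
{\bf Remark.} In \cite{R} the roots are found by the algorithm of \cite{BKS}, which rests on Weil's bound for character sums. It could be used in (b) as well, but the block search is enough. Note also that the inequality $|\phi_{lj}|\le K$ served only to bound the integers. The algorithm and both operation counts are valid for any integer representatives of the classes $k_jj^l$.

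\end{document}
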